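# Mind What You Aggregate: The Variance in Restricted SAM Undoes Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Restricted SAM (FedRSAM) shapes its perturbations with the coordinate-wise variance of the client updates, which it sends to the clients in every round. This statistic is an aggregate and keeps only the diagonal of the client covariance, so it has been regarded as compatible with secure aggregation. We ask how much it reveals. Suppose that $m$ clients each process $r$ examples, and consider one dense $n\times n$ layer. We prove that the mean and variance of a single round generically determine every individual update of that layer when $mr<n$. This threshold is sharp to within one client. We then give a convex reconstruction method that completes the covariance from its diagonal. For Gaussian gradient factors it is exact once $n$ exceeds $m^{3/2}r$ by a polylogarithmic factor, and the exponent $3/2$ is optimal for unique completion. The observer can be an ordinary client who follows the protocol.

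## 1 Introduction

Secure aggregation lets a federated learning (FL) server obtain the sum of the client updates without seeing the summands [Bonawitz et al., 2017]. An optimizer can request other sums through the same mechanism. FedRSAM [Wen et al., 2026] restricts sharpness-aware perturbations to a region whose axis is the last global update and whose width is set by the client covariance $\Sigma_t$. Since $\Sigma_t$ is too large to store, only its diagonal is kept and broadcast. Wen et al. argue in their Appendix A.4 that this exposes no individual client, because the diagonal can be computed under secure aggregation.

However, the mean and the variance are released together. The update of a dense layer is a sum of outer products, so the mean reveals a subspace containing every client's update. On that subspace, each variance coordinate is a linear measurement of the *whole* covariance. This leads to our question: **when does the diagonal that FedRSAM keeps determine the covariance that it discards, and the individual updates behind it?**

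We answer with two thresholds, stated here for $m$ clients, $r$ examples per client and an $n\times n$ layer.

- **Identifiability.** The updates are generically determined, up to order, if $mr<n$. They are generically undetermined if $r<n\le(m-1)r$. This leaves one value of $m$ open.
- **Reconstruction.** Linear algebra recovers generic updates at width of order $m^2r^2$. A semidefinite program needs order $m^2r$ for Gaussian layer inputs, and $m^{3/2}r$ up to logarithms when the backpropagated errors are independent Gaussians too.
- **Optimality.** For $mr\le n\le m^{3/2}r/5$, the covariance generically has more than one positive semidefinite completion. The completion threshold is therefore $m^{3/2}r$ up to logarithms.

## 2 Related Work

**Leakage under Secure Aggregation.** Elkordy et al. [2022] bound the information that the sum reveals about one client. Known ways to isolate clients use a server that sends inconsistent models [Pasquini et al., 2022], many rounds with varying participation and nearly constant updates [Lam et al., 2021, So et al., 2021], or a decentralized topology [Yu et al., 2026]. The closest passive attack is SRATTA [Marchand et al., 2023], which recovers and groups some of the samples using ReLU activation patterns, a data prior and multiple rounds. SPEAR [Dimitrov et al., 2024] inverts a batch gradient exactly from low rank and ReLU sparsity, in time exponential in the batch size. We borrow its factorized view of gradients.

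**Recovery from Quadratic Measurements.** Our convex program follows PhaseLift [Candès et al., 2013]. A positive semidefinite matrix of rank $m$ and dimension $d$ can be recovered from $O(md)$ quadratic measurements with independent Gaussian sensing vectors [Chen et al., 2015, Kabanava et al., 2016]. Our sensing vectors instead form a strongly dependent Kronecker grid. Applying those results to each row of the layer gives width $m^2r$. To reach $m^{3/2}r$, we adapt the golfing scheme of Gross [2011] to the grid. Certificates for diagonal constraints also appear in Saunderson et al. [2012], and our final splitting step is a form of the center method of Harrison [1975].

Unlike the attacks above, ours recovers all updates of a layer exactly from one honest round, without using sparsity or a data prior. To our knowledge, this inverse problem has not been studied before.

## 3 Revisiting the Variance in FedRSAM

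**FL Problem Setup.** Fix a round with $m\ge2$ clients and a dense layer of size $n_1\times n_2$. Let $\Delta_i$ be this layer's block of $\theta_i^t-\theta^t$. The gradient of one example is a backpropagated error times a transposed layer input. This also holds at perturbed weights. If client $i$ uses $r_i\ge1$ example gradients over its local steps, then

$$\Delta_i=A_iB_i^\top=AE_iB^\top,\qquad A\in\mathbb R^{n_1\times R},\quad B\in\mathbb R^{n_2\times R},\quad R=\sum_i r_i .$$

The columns $a_j$ of $A$ are the errors, with stepsizes absorbed, and the columns $b_j$ of $B$ are the inputs. The matrix $E_i$ is the coordinate projector onto the examples of client $i$. We write $u_p,w_q\in\mathbb R^R$ for the rows of $A$ and $B$, and $\mathcal E=\operatorname{span}(E_1,\dots,E_m)$.

**Released Statistics.** FedRSAM sets $\theta^{t+1}=\bar\theta^t+\beta_s d_t$ and $v_{t+1}=\operatorname{diag}(\Sigma_t)$, where $\bar\theta^t$ is the client mean and $d_t=\theta^t-\theta^{t-1}$. The server, or any client holding $d_t$, $d_{t+1}$ and $v_{t+1}$, can therefore compute on our layer

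$$S_1:=\sum_i\Delta_i=m(d_{t+1}-\beta_sd_t),\qquad S_2:=\sum_i\Delta_i\odot\Delta_i=(m-1)v_{t+1}+\frac{S_1\odot S_1}{m}.$$

Here $\odot$ is the entrywise product. A tuple $(\Delta_i')$ is *admissible* if $\operatorname{rank}\Delta_i'\le r_i$ for all $i$. The sum alone leaves many admissible tuples.

**Proposition 1 (Mean only).** *If $A$ and $B$ have rank $R$, the admissible tuples with sum $S_1$ are exactly $(AHE_iH^{-1}B^\top)_i$ with $H$ invertible. They form a family of dimension $R^2-\sum_i r_i^2>0$.*

**Generic Updates.** A statement is *generic* if it holds for Lebesgue-almost every $(A,B)$. It then holds almost surely under any joint density, however heterogeneous the clients are.

For example, take the last layer of a network trained with squared loss on fresh examples, with perturbations computed on separate batches. Given the past, $a_j$ is a nonzero multiple of the target minus a fixed affine function of $b_j$. If each feature–target pair has a density given the past, then $(A,B)$ has a density.

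## 4 Proposed Algorithm: Disaggregation by Covariance Completion

### 4.1 Method

**Covariance Completion.** Let $\mathcal L$ be the space of matrices whose column and row spaces lie in those of $S_1$. When $A$ and $B$ have rank $R$, it equals $\{AMB^\top:M\in\mathbb R^{R\times R}\}$. The matrix

$$\Pi^\star=\sum_i\operatorname{vec}(\Delta_i)\operatorname{vec}(\Delta_i)^\top$$

is the layer's block of $(m-1)\Sigma_t$ plus a known rank-one term. It is feasible for

$$\Pi\succeq0,\qquad\operatorname{range}\Pi\subseteq\operatorname{vec}\mathcal L,\qquad\operatorname{diag}\Pi=\operatorname{vec}S_2. \tag{1}$$

This is a semidefinite program in an $R^2\times R^2$ unknown.

**Client Separation.** A covariance fixes the updates only up to an orthogonal mixing of clients. Steps 2 and 3 below remove this ambiguity. Here $S_1^+$ is the pseudoinverse.

> **Algorithm 1** Disaggregation from mean and variance
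>
> **Input:** $S_1,S_2$.
> 1. Find any solution $\Pi$ of (1). Let $G_p$ be its $n_2\times n_2$ diagonal block for row $p$ of the layer.
> 2. Compute the linear space $\mathcal Z=\{X\in\mathcal L: G_pS_1^+X\text{ is symmetric for all }p\}$.
> 3. Draw a standard Gaussian $X\in\mathcal Z$. For each nonzero eigenvalue of $XS_1^+$, output its spectral projector multiplied on the right by $S_1$.

The algorithm *succeeds* if it outputs $\Delta_1,\dots,\Delta_m$ in some order, for every choice in Step 1 and almost every draw in Step 3. It does not need the $r_i$. The row space of each output is the span of one client's layer inputs. For $r_i=1$, this gives the input itself up to scale.

### 4.2 Theoretical Insight

We first ask what the statistics determine, regardless of computation. Throughout, $c,C,C_0$ are positive absolute constants.

**Theorem 1 (Identifiability).**

1. *Let $R<\min(n_1,n_2)$. Generically, every admissible tuple with statistics $(S_1,S_2)$ is a reordering of $\Delta$. Moreover, there are $\varepsilon_0,\kappa>0$, depending on $\Delta$, such that any admissible tuple with statistics within $\varepsilon\le\varepsilon_0$ is within $\kappa\varepsilon$ of a reordering.*
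2. *Let all $r_i\le\min(n_1,n_2)$ and $\sum_ir_i(n_1+n_2-r_i)>2n_1n_2$. Generically, a continuum of admissible tuples has the same statistics.*

For a square layer with $r_i=r<n\le(m-1)r$, we have $mr(2n-r)\ge(n+r)(2n-r)>2n^2$. So the two parts decide every $m$ except $m=\lceil n/r\rceil$.

The next result treats the rows of the layer separately and needs no independence between errors and inputs.

**Theorem 2 (Row-wise recovery).** *Let $n_1\ge R$.*

1. *If $n_2\ge R(R+1)/2$, Algorithm 1 succeeds generically, and linear equations alone determine the blocks $G_p$.*
2. *Suppose that $A$ has a density and the column space of $B$ is a uniformly random $R$-dimensional subspace. If $n_2\ge CmR$, Algorithm 1 succeeds with probability at least $1-3e^{-cn_2}$.*

Treating the rows jointly gives the optimal order for (1).

**Theorem 3 (Completion threshold).** *Put $n=\max(n_1,n_2)$ and $\ell=2+\log n$.*

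1. *Let $\Delta_i=s_iAE_iB^\top$, where $A,B$ are independent standard Gaussian matrices and the client scales $s_i\ne0$ are arbitrary. Suppose that*
$$\min(n_1,n_2)\ge R\,\ell^{C_0},\qquad n_1n_2\ge mR^2\ell^{C_0}.$$
*With probability at least $1-n^{-5}$, $\Pi^\star$ is the only solution of (1) and Algorithm 1 succeeds.*
2. *If $\min(n_1,n_2)\ge R$ and $n_1n_2\le mR^2/18$, then generically (1) has a solution of rank $R^2$, which differs from $\Pi^\star$.*

Thus, above the threshold, discarding the off-diagonal covariance of a layer loses no information. Limitations are listed in Appendix A, and proofs are in Appendices B and C.

## 5 Further Analysis

**Larger Cohorts.** Leakage continues after identifiability fails. The sum $S_1=AB^\top$ does not depend on how the columns are divided among clients, whereas $S_2$ does.

**Proposition 2 (Linking examples).** *Let $A,B$ be independent standard Gaussian matrices, with $R$ arbitrary. An observer who knows $(a_1,b_1)$ and $(a_2,b_2)$ declares that these examples share a client when*
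$$\Lambda:=\frac{(a_1\odot a_2)^\top(S_2-R\mathbf 1\mathbf 1^\top)(b_1\odot b_2)}{2n_1n_2}>\frac12 .$$
*The error probability is at most $C\big(1/n_1+1/n_2+\sum_ir_i^2/(n_1n_2)\big)$.*

For square layers, linking therefore works for $m\ll(n/r)^2$ clients, the square of the identifiability threshold.

**Ablation of the Statistic.** Suppose that only the row and column sums of the variance are released. They add at most $n_1+n_2$ constraints to the family in Proposition 1. Generically, a continuum of admissible tuples then remains whenever $R^2-\sum_ir_i^2>n_1+n_2$. This blocks Theorem 1, although it is not a privacy guarantee.

## 6 Conclusion

On a layer wider than the number of examples in a round, the variance that defines FedRSAM's perturbation region generically turns a securely aggregated sum into an unordered list of individual updates. The threshold is $mr$ for identifiability and, in the Gaussian model, $m^{3/2}r$ up to logarithms for convex completion. The results apply to any protocol that releases both moments. Whether an efficient method exists between the two thresholds remains open.

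## A Limitations

Exact recovery requires the total rank to be at most the layer width. The CIFAR experiments of Wen et al. process too many examples per round for this, and we make no claim about those runs. Genericity does not cover factors with forced zeros, such as ReLU masks.

Algorithm 1 is analyzed in exact arithmetic, and we report no experiments. Theorem 1 is sharp to within one client for square layers, but leaves a constant-factor gap for rectangular ones. Theorem 3(2) concerns program (1) and is not a hardness result.

## B Proofs of the Identifiability and Row-wise Results

**Proof of Proposition 1.** Write an admissible tuple as $\Delta_i'=A'E_iB'^\top$. If $A'B'^\top=AB^\top$ has rank $R$, then $A'=AH$ and $B'^\top=H^{-1}B^\top$ for some invertible $H$. The converse is immediate. The stabilizer of $(E_i)$ consists of the block-diagonal $H$, which gives the dimension. ∎

Define $G(u)=\sum_iE_iuu^\top E_i$. The $p$-th diagonal block of $\Pi^\star$ is $BG(u_p)B^\top$.

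**Lemma 1 (Separation).** *Let $n_1\ge R$. For almost every $A$, the matrices $G(u_p)M$ are symmetric for all $p$ if and only if $M\in\mathcal E$.*

*Proof.* The "if" direction is clear. Let $u_p^i\in\mathbb R^{r_i}$ be the $i$-th block of $u_p$. Since $m\ge2$, we have $n_1\ge r_i+1$. Generically, any $r_i$ of the vectors $u_p^i$ are independent. A linear map having all of them as eigenvectors is then scalar, as one sees by expanding the $(r_i+1)$-st in the first $r_i$.

Put $N=M^\top$, with blocks $N_{ij}$. Symmetry says that $(N_{ij}u_p^j)(u_p^j)^\top=u_p^i(N_{ji}u_p^i)^\top$. Hence, for fixed $i,j$, there are scalars $c_p$ with

$$N_{ij}u_p^j=c_pu_p^i,\qquad N_{ji}u_p^i=c_pu_p^j .$$

For $i=j$, this makes $N_{ii}$ scalar. For $i\ne j$, it makes $N_{ji}N_{ij}$ scalar, so $c_p^2$ does not depend on $p$. If this value were nonzero, we would have $\operatorname{col}A_i\subseteq D\operatorname{col}A_j$ for a diagonal sign matrix $D$. That is a null event, because $r_j<n_1$ and there are finitely many $D$. So every $c_p$ vanishes and $N_{ij}=0$. ∎

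**Proof of Theorem 1.** Let $\mathcal M$ be the manifold of tuples with ranks exactly $r_i$. Its dimension is $\sum_ir_i(n_1+n_2-r_i)$. Let $\Psi(\Delta)=(S_1,S_2)$. Where all blocks $A_i,B_i$ have full rank, the map $(A,B)\mapsto\Delta$ is a submersion onto $\mathcal M$. Lower-dimensional semialgebraic subsets of $\mathcal M$ therefore pull back to null sets.

For part 2, the rank of $d\Psi$ is locally constant outside such a subset, and it is at most $2n_1n_2<\dim\mathcal M$. The constant rank theorem gives fibers of positive dimension.

We prove part 1 in four steps.

*Step 1: if $n_1,n_2\ge R$, then $d\Psi$ is generically injective.* This is a maximal-rank condition on a matrix polynomial in $(A,B)$, so one example suffices. Take $A=[I_R;0]$, and take $B$ of rank $R$ with no zero entry. Then $\Delta_i$ equals $B_i^\top$ on the $i$-th block of rows and vanishes elsewhere.

A tangent vector has the form $\Xi_i=\dot A_iB_i^\top+A_i\dot B_i^\top$. We may assume that the $i$-th row block of $\dot A_i$ is zero, by absorbing it into $\dot B_i$. Suppose that $d\Psi(\Xi)=0$. On the $i$-th row block, $\sum_j\Delta_j\odot\Xi_j=0$ reads $B_i^\top\odot\dot B_i^\top=0$. So $\dot B=0$. Then $\sum_j\Xi_j=\dot AB^\top=0$ gives $\dot A=0$.

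*Step 2: if $n_1=n_2=R$, the generic fiber is finite.* By Step 1, the set $\mathcal C\subset\mathcal M$ where $d\Psi$ is not injective has dimension below $\dim\mathcal M$. So does $\Psi(\mathcal C)$. So does $\mathcal M\cap\Psi^{-1}(\Psi(\mathcal C))$, since otherwise it would contain an open set on which $\Psi$ is an embedding.

Take $\Delta$ outside this last set, with $\operatorname{rank}S_1=R$. Every admissible tuple in its fiber has ranks exactly $r_i$ and lies outside $\mathcal C$, so it is isolated. A discrete semialgebraic set is finite.

*Step 3: one more entry gives uniqueness.* Now let $R<\min(n_1,n_2)$. By Proposition 1, a competitor is $(AE_i'B^\top)_i$ with $E_i'=HE_iH^{-1}$. Apply Step 2 to the upper-left $R\times R$ corner. It confines $E'$ to a finite set depending only on the first $R$ rows of $A$ and $B$. The entry $(R+1,R+1)$ of $S_2$ further requires that

$$f_{E'}(u,w)=\sum_i(u^\top E_i'w)^2-\sum_i(u^\top E_iw)^2$$

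vanish at $(u_{R+1},w_{R+1})$. By Fubini's theorem, generically this happens only when $f_{E'}\equiv0$.

In that case $G(u)=\sum_iE_i'^\top uu^\top E_i'$ for all $u$. Hence $G(u)E_j'=E_j'^\top uu^\top E_j'$ is symmetric, and Lemma 1 gives $E_j'\in\mathcal E$. The $E_j'$ are $m$ nonzero idempotents with pairwise zero products in the algebra $\mathcal E\cong\mathbb R^m$. So they are a permutation of the $E_j$.

*Step 4: stability.* The entries of $S_2$ sum to $\sum_i\|\Delta_i\|_F^2$, and the admissible set is closed. By compactness and Step 3, admissible tuples whose statistics approach $(S_1,S_2)$ approach the admissible reorderings of $\Delta$. Near each of these, the admissible set coincides with $\mathcal M$, and $\Psi$ is a smooth embedding by Step 1. Its local inverse is Lipschitz. ∎

**Lemma 2 (Correct blocks suffice).** *Suppose that $A,B$ have rank $R$, that $A$ satisfies Lemma 1, and that $G_p=BG(u_p)B^\top$ for all $p$. Then Steps 2 and 3 of Algorithm 1 almost surely return the updates.*

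*Proof.* We have $S_1^+=(B^+)^\top A^+$. For $X=AMB^\top$, this gives $G_pS_1^+X=BG(u_p)MB^\top$. So $\mathcal Z=\operatorname{span}(\Delta_i)$ by Lemma 1. A random $X=\sum_ic_i\Delta_i$ has distinct nonzero $c_i$. The corresponding spectral projectors of $XS_1^+=A(\sum_ic_iE_i)A^+$ are $AE_iA^+$, and $AE_iA^+S_1=\Delta_i$. ∎

**Proof of Theorem 2.** The blocks of any solution of (1) have the form $BG_p'B^\top$ with $G_p'\succeq0$. The difference $D=G_p'-G(u_p)$ satisfies $w_q^\top Dw_q=0$ for all $q$. By Lemma 2, it suffices to show $D=0$. In part 1, the matrices $w_qw_q^\top$ generically span all symmetric matrices, which proves this.

For part 2, we show that $w_q^\top(G'-G)w_q=0$ for all $q$ forces $G'=G$, simultaneously for all $G,G'\succeq0$ with $\operatorname{rank}G\le m$. This is a real version of a result of Kabanava et al. [2016], and we use the same small-ball method [Mendelson, 2015]. The property depends only on $\operatorname{col}B$, so we may take $B$ standard Gaussian.

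Except with probability $2e^{-cn_2}$, we have $\frac12I\preceq B^\top B/n_2\preceq2I$. Suppose that $D=G'-G$ is a counterexample, scaled so that $\|D\|_F=1$. It has at most $m$ negative eigenvalues, and $\langle B^\top B,D\rangle=0$. Thus $\operatorname{tr}D_+\le4\operatorname{tr}D_-\le4\sqrt m$, and $D$ belongs to

$$\mathcal K=\{D=D^\top:\|D\|_F=1,\ \|D\|_*\le5\sqrt m\}.$$

Let $\phi(x)=\min(|x|,1)$. For fixed $D\in\mathcal K$ we have $\mathbb E(w^\top Dw)^2\ge2$. Paley–Zygmund and Gaussian hypercontractivity give $\mathbb E\phi(w^\top Dw)\ge c$. Symmetrization and contraction give

$$\mathbb E\sup_{\mathcal K}\Big|\frac1{n_2}\sum_q\phi(w_q^\top Dw_q)-\mathbb E\phi(w^\top Dw)\Big|\le\frac{20\sqrt m}{n_2}\,\mathbb E\Big\|\sum_q\epsilon_qw_qw_q^\top\Big\|\le C\sqrt{\frac{mR}{n_2}},$$

where the $\epsilon_q$ are random signs. Let $n_2/(mR)$ be large. By the bounded differences inequality, the empirical average is then positive throughout $\mathcal K$, except with probability $e^{-cn_2}$. This excludes the counterexample. ∎

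**Proof of Proposition 2.** Let $\chi\in\{0,1\}$ indicate that the examples share a client, and put $\tau(u,w)=\sum_i(u^\top E_iw)^2$. Then $\Lambda$ is the average over $(p,q)$ of $f(u_p,w_q)$, where

$$f(u,w)=\tfrac12u(1)u(2)w(1)w(2)\,(\tau(u,w)-R).$$

Wick's formula gives $\mathbb E[f\mid u]=\chi u(1)^2u(2)^2$, and likewise for $w$. So $\mathbb E\Lambda=\chi$. Also $\mathbb E\tau=R$ and $\operatorname{Var}\tau=\sum_i(2r_i^2+6r_i)$. Hölder's inequality and hypercontractivity give $\mathbb Ef^2\le C\sum_ir_i^2$. Terms sharing neither index are independent, so

$$\operatorname{Var}\Lambda\le\frac8{n_1}+\frac8{n_2}+\frac{\mathbb Ef^2}{n_1n_2}.$$

Chebyshev's inequality completes the proof. ∎

## C Completion Analysis

For Theorem 3(1), we construct a combination of the measurements that is positive semidefinite with kernel exactly $\mathcal E$. We sample the rows and columns one side at a time and track three matrix flattenings of the residual.

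### C.1 Notation and Tools

Vector norms are Euclidean, and unmarked norms of matrices and operators are operator norms. Let $\mathbb W$ be the space of arrays $W_{abcd}$ that are symmetric in $(a,b)$ and in $(c,d)$. Each is a self-adjoint operator on $\mathbb R^{R\times R}$ through $(WM)_{ac}=\sum_{b,d}W_{abcd}M_{bd}$. For symmetric $P,Q$, the array $P\otimes Q$ acts by $M\mapsto PMQ$. Let

$$\mathcal Y=\operatorname{span}\{u_pu_p^\top\otimes w_qw_q^\top\}_{p,q}\subseteq\mathbb W .$$

The matrices $\hat E_i=E_i/\sqrt{r_i}$ are orthonormal. Define $\pi W=(W\hat E_1,\dots,W\hat E_m)$. This lies in the space $\mathbb X$ of tuples $X$ for which $(\langle X_i,\hat E_j\rangle)_{ij}$ is symmetric. Set

$$\|X\|_\sharp^2=\max\Big\{\big\|(\langle X_i,X_j\rangle)_{ij}\big\|,\ \Big\|\sum_iX_i^\top X_i\Big\|,\ \Big\|\sum_iX_iX_i^\top\Big\|\Big\},\qquad\nu(W)=\|W\|+\|\pi W\|_\sharp .$$

The Euclidean norm of a tuple lies between $\|X\|_\sharp$ and $\sqrt m\|X\|_\sharp$. Also $\|\hat E\|_\sharp=1$ and $\nu(P\otimes Q)\le2\|P\|\|Q\|$.

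Let $u,w$ be fresh independent standard Gaussian vectors. Define

$$\Phi_W(u)_{cd}=\tfrac12\sum_{a,b}(uu^\top-I)_{ab}W_{abcd},\qquad\gamma_1(W)=\big(\mathbb E_u\|\Phi_W(u)\|^2\big)^{1/2}.$$

Define $\gamma_2$ in the same way by contracting $(c,d)$. Wick's formula gives $\mathbb E[uu^\top\otimes\Phi_W(u)]=W$.

For a nonnegative random variable $\xi$, write $\xi\prec z$ if $\|\xi\|_{L^k}\le k^Cz$ for all $k\ge\ell$. This relation respects sums, products and iterated conditioning, and it absorbs powers of $\ell$. By Markov's inequality, it implies $\xi\le\ell^Cz$ with probability at least $1-n^{-10}$.

Put $\sigma(Z)^2=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$. We use three standard facts, for matrices with dimensions at most $n^2$.

- **(H)** A Gaussian polynomial $f$ of degree at most four, with values in a normed space, satisfies $\|f\|_{L^k}\le k^C\|f\|_{L^2}$ for $k\ge2$ [de la Peña and Giné, 1999, §3.2].
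- **(G)** A matrix $Z$ that is linear in $u$ satisfies $\|Z\|\prec\sigma(Z)$ [Tropp, 2015, Theorem 4.1.1].
- **(R)** If $Z_1,\dots,Z_N$ are independent copies of $Z$, with $N\le n$ and $\|Z\|\prec b$, then $\|N^{-1}\sum_pZ_p-\mathbb EZ\|\prec\sigma(Z)/\sqrt N+b/N$. This is the matrix Rosenthal inequality [Chen et al., 2012, Theorem A.1], after symmetrization and dilation.

### C.2 Auxiliary Lemmas

**Lemma 3 (Lifting).** *For each $X\in\mathbb X$ there is $W_X\in\mathbb W$ with $\pi W_X=X$ and*
$$\|W_X\|\le C\|X\|_\sharp,\qquad\|W_X\|_F\le C\sqrt m\|X\|_\sharp,\qquad\gamma_1(W_X)+\gamma_2(W_X)\prec\|X\|_\sharp .$$
*For $X=\hat E$, the lift is*
$$W_{\hat E}M=\sum_i\frac{\langle E_i,M\rangle E_i+E_iM^\top E_i}{r_i+1}. \tag{2}$$

*Proof.* For a tuple $Z$, define

$$WM=\sum_i\Big(\langle\hat E_i,M\rangle Z_i+\langle Z_i,M\rangle\hat E_i+Z_iM^\top\hat E_i+\hat E_iM^\top Z_i\Big). \tag{3}$$

The four terms are the images of the array $\sum_i(Z_i)_{ac}(\hat E_i)_{bd}$ under the two index swaps, so $W\in\mathbb W$. With $L_jZ=Z+(ZE_j+E_jZ)/r_j$, we have

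$$W\hat E_j=L_jZ_j+\sum_i\langle Z_i,\hat E_j\rangle\hat E_i .$$

Let $\xi_{ij}=\langle X_i,\hat E_j\rangle$. Set $\zeta_{ij}=\xi_{ij}/2$ for $i\ne j$ and $\zeta_{jj}=\xi_{jj}/(2+2/r_j)$, and choose

$$Z_j=L_j^{-1}\Big(X_j-\sum_i\zeta_{ij}\hat E_i\Big).$$

The operator $L_j$ is self-adjoint and $L_j\hat E_i=(1+2\delta_{ij}/r_j)\hat E_i$. Hence $\langle Z_j,\hat E_i\rangle=\zeta_{ij}$, and so $\pi W=X$. For $X=\hat E$ we get $Z_j=\frac{r_j}{2r_j+2}\hat E_j$, which gives (2).

Next we bound $\|Z\|_\sharp$. The tuple $(\sum_i\zeta_{ij}\hat E_i)_j$ has $\sharp$-norm at most $\|\zeta\|\le\|\xi\|\le\|X\|_\sharp$. Moreover,

$$L_j^{-1}Z=Z-\frac{ZE_j+E_jZ}{r_j+1}+\frac{2E_jZE_j}{(r_j+1)(r_j+2)} .$$

For $|c_j|\le1$, the map $(X_j)\mapsto(c_jX_jE_j)$ does not increase the $\sharp$-norm. Indeed, the Gram matrix becomes diagonal, $\sum_jE_jX_j^\top X_jE_j$ is block diagonal, and $X_jE_jX_j^\top\preceq X_jX_j^\top$. The same holds for left multiplication. Thus $\|Z\|_\sharp\le8\|X\|_\sharp$.

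Each of the four terms in (3) has Frobenius norm at most $\sqrt m\|Z\|_\sharp$ and operator norm at most $\|Z\|_\sharp$. For the first two, the operator bound is the Gram bound. For the last two, it follows because their summands occupy disjoint columns or rows.

Finally, let $K_Z=[Z_1^\top u,\dots,Z_m^\top u]$. By (G), $\|K_Z\|\prec\|Z\|_\sharp$ and $\|K_{\hat E}\|\prec1$. The matrix $\Phi_W(u)$ is $K_ZK_{\hat E}^\top+K_{\hat E}K_Z^\top$ minus its mean. This bounds $\gamma_1$, and transposition bounds $\gamma_2$. ∎

**Lemma 4 (Sampling one side).** *Fix $W\in\mathbb W$ and $R\le N\le n$. Let $\mathcal R_1W=\frac1N\sum_{p\le N}u_pu_p^\top\otimes\Phi_W(u_p)$ and $t=\sqrt{R/N}$. Then*
$$\nu(\mathcal R_1W-W)\prec t\,\big(\gamma_1(W)+\nu(W)\big),\qquad\gamma_2(\mathcal R_1W-W)\prec t\,\|W\|_F .$$
*The analogous operator $\mathcal R_2$, built from the $w_q$, satisfies the same bounds with $\gamma_1$ and $\gamma_2$ exchanged.*

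*Proof.* Write $\Phi=\Phi_W(u)$ and $g=\gamma_1(W)+\nu(W)$. By (H), $\|\Phi\|\prec g$. By (R), it suffices to verify

$$\sigma(Z)\prec\sqrt R\,g,\qquad\|Z\|\prec Rg \tag{4}$$

for each flattening $Z$ of one summand that enters $\nu$.

*(a) The operator.* Take $Z=uu^\top\otimes\Phi$. Then $\|Z\|=\|u\|^2\|\Phi\|$ and $Z^2\preceq\|u\|^2\|\Phi\|^2\,uu^\top\otimes I$. For a unit vector $x$, Hölder's inequality gives $\mathbb E[\|u\|^2\|\Phi\|^2\langle u,x\rangle^2]\le CRg^2$. This proves (4). It also controls the Gram part of $\|\pi(\cdot)\|_\sharp$, which is at most the operator norm.

The $i$-th component of $\pi(uu^\top\otimes\Phi)$ is $uk_i^\top$, where $k_i=\Phi\hat E_iu$. The matrix $K=[k_1,\dots,k_m]=\Phi K_{\hat E}$ satisfies $\|K\|\prec g$.

*(b) The vertical stack.* Stacking the $uk_i^\top$ vertically gives $\|Z\|=\|u\|\|K\|\prec\sqrt R\,g$. This implies both bounds in (4).

*(c) The horizontal stack.* Here $Z=u\operatorname{vec}(K)^\top$ and $\|K\|_F\prec\sqrt m\,g\le\sqrt R\,g$. So $\|Z\|\prec Rg$, and Hölder's inequality gives $\|\mathbb EZZ^\top\|\prec Rg^2$.

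It remains to bound $\mathbb EZ^\top Z$. For a unit vector $y=(y_1,\dots,y_m)$, we have $Zy=uf(u)$, where

$$f(u)=\langle u,\psi(u)\rangle,\qquad\psi(u)=\sum_i\hat E_i\Phi y_i .$$

The $\hat E_i$ have orthogonal ranges, so $\|\psi(u)\|\le\|\Phi\|$. The odd cubic $f$ has Hermite components of degrees one and three. The first has coefficient vector $\mathbb E[uf]=\sum_i(W\hat E_i)y_i$, whose norm is at most $\nu(W)$.

For the other, write $\psi(u)_c=\sum_{a,b}Q_{cab}(uu^\top-I)_{ab}$ with $Q$ symmetric in $(a,b)$. The degree-three component has second moment

$$6\|\operatorname{Sym}Q\|_F^2\le6\|Q\|_F^2=3\,\mathbb E\|\psi(u)\|^2\le3\gamma_1(W)^2 .$$

Thus $\mathbb Ef^2\le3g^2$. Hölder's inequality and (H) give $\mathbb E\|Zy\|^2\le CRg^2$, which proves (4).

For the second claim, let $h(u,w)=\frac12\langle\Phi_W(u),ww^\top-I\rangle$ and $s(w)^2=\mathbb E_uh^2$. Then $\mathbb Es(w)^2=\|W\|_F^2/4$. Contracting $\mathcal R_1W-W$ with $\frac12(ww^\top-I)$ gives the centered average of the matrices $h(u_p,w)u_pu_p^\top$. For fixed $w$, the computation in (a) bounds its norm by $\prec t\,s(w)$. For $k\ge2$, Minkowski's integral inequality bounds the $L^k_uL^2_w$ norm by the $L^2_wL^k_u$ norm, which proves the claim. ∎

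**Lemma 5 (Sampling the grid).** *Take $N_1\ge R$ rows of $A$ and $N_2\ge R$ rows of $B$, and put $t_j=\sqrt{R/N_j}$. For fixed $X\in\mathbb X$, the operator $\widehat W_X=\mathcal R_1\mathcal R_2W_X$ lies in $\mathcal Y$ and satisfies*
$$\nu(\widehat W_X-W_X)\prec\big(t_1+t_2+\sqrt m\,t_1t_2\big)\|X\|_\sharp .$$

*Proof.* Assume $\|X\|_\sharp=1$ and put $W'=\mathcal R_2W_X$. Each $\Phi_{W'}(u_p)$ is a combination of the $w_qw_q^\top$, so $\widehat W_X\in\mathcal Y$. Lemmas 3 and 4 give

$$\nu(W'-W_X)\prec t_2,\qquad\nu(W')\prec1,\qquad\gamma_1(W')\prec1+\sqrt m\,t_2 .$$

Conditioning on $B$ and applying Lemma 4 again gives $\nu(\mathcal R_1W'-W')\prec t_1(1+\sqrt m\,t_2)$. ∎

### C.3 Proof of Theorem 3(1)

Fix a small absolute constant $\epsilon\le1/2$. Let $L=\lceil\log_2(2n^2)\rceil$. From the rows of $A$ and $B$, form disjoint batches $0,\dots,L$ with sizes $N_j=\lfloor n_j/(L+1)\rfloor$. If $C_0$ is large enough, Lemma 5 shows that any one batch satisfies

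$$\nu(\widehat W_X-W_X)\le\epsilon\|X\|_\sharp \tag{5}$$

for a fixed $X$, except with probability $n^{-10}$.

*Step 1: golfing.* Let $X\in\mathbb X$ be independent of batches $1,\dots,L$. Put $X^0=X$ and $X^j=X^{j-1}-\pi\widehat W_{X^{j-1}}$, using batch $j$ at step $j$. By (5), the residual at least halves at each step. So $Y(X)=\sum_j\widehat W_{X^{j-1}}\in\mathcal Y$ satisfies

$$\|Y(X)\|\le C\|X\|_\sharp,\qquad\|\pi Y(X)-X\|_\sharp\le2^{-L}\|X\|_\sharp, \tag{6}$$

except with probability $Ln^{-10}$.

*Step 2: an exact right inverse.* Apply (6) to a Euclidean orthonormal basis of $\mathbb X$, which has at most $n^3$ elements. Extend linearly to $J_0:\mathbb X\to\mathcal Y$. In Euclidean operator norm, $\|\pi J_0-\mathrm{id}\|\le n^{3/2}\sqrt m\,2^{-L}\le1/2$. Therefore $J=J_0(\pi J_0)^{-1}$ satisfies

$$\pi J=\mathrm{id},\qquad\|JX\|\le Cn^2\|X\|_\sharp . \tag{7}$$

*Step 3: the certificate.* By (2), the operator $Y_*=I\otimes I-W_{\hat E}$ vanishes on $\mathcal E$ and is at least $1/2$ on $\mathcal E^\perp$. Let $P$ and $Q$ be the averages of $u_pu_p^\top$ and $w_qw_q^\top$ over batch $0$. By (R), each is within $\epsilon$ of $I$, except with probability $n^{-10}$. Using batch $0$, set

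$$Y_0=P\otimes Q-\widehat W_{\hat E}\in\mathcal Y .$$

Then $\nu(Y_0-Y_*)\le C\epsilon$. Since $\pi Y_*=0$, the tuple $X=\pi Y_0$ has $\|X\|_\sharp\le C\epsilon$. Define

$$Y=Y_0-Y(X)-J\big(X-\pi Y(X)\big)\in\mathcal Y .$$

By (6) and (7), $\pi Y=0$ and $\|Y-Y_*\|\le C\epsilon$, which is at most $1/4$ for small $\epsilon$. Hence $Y\succeq0$ and $\ker Y=\mathcal E$. The total failure probability is at most $((n^3+1)L+3)n^{-10}\le n^{-5}$.

*Step 4: uniqueness.* In the coordinates $M\mapsto AMB^\top$, a solution of (1) is a positive semidefinite operator $\Pi$ on $\mathbb R^{R\times R}$ with

$$\langle\Pi,u_pu_p^\top\otimes w_qw_q^\top\rangle=(S_2)_{pq}.$$

The true solution $\Pi^\star$ has range $\mathcal E$, and $\Pi-\Pi^\star$ is orthogonal to $\mathcal Y$. Thus $\langle Y,\Pi\rangle=0$, which forces $\operatorname{range}\Pi\subseteq\mathcal E$.

So $\Pi-\Pi^\star$ is given by a symmetric matrix $\omega$ in the basis $(\hat E_i)$. By (7), some $Y'\in\mathcal Y$ satisfies $Y'\hat E_j=\sum_i\omega_{ij}\hat E_i$ for all $j$. Then $0=\langle Y',\Pi-\Pi^\star\rangle=\|\omega\|_F^2$, and hence $\Pi=\Pi^\star$.

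Finally, absorb the scales $s_i$ into the blocks $A_i$. This preserves both genericity conditions used in Lemma 1, so Lemma 2 shows that Algorithm 1 succeeds. ∎

### C.4 Proof of Theorem 3(2)

We claim that generically

$$\sum_i\Delta_i\odot\mathcal L=\mathbb R^{n_1\times n_2}. \tag{8}$$

This asks that the map $(M_i)\mapsto\sum_i\Delta_i\odot(AM_iB^\top)$ be onto. Its coefficients are polynomial in $(A,B)$, so one example suffices.

Let $h=\lceil R/2\rceil$. Partition the layer into $k$ rectangles with sides at most $h$, where

$$k=\lceil n_1/h\rceil\lceil n_2/h\rceil\le9n_1n_2/R^2\le m/2 .$$

Assign a different client to each rectangle. Choose that client's first pair $(a_j,b_j)$ so that $a_jb_j^\top$ is the indicator of the rectangle. At least $h$ columns of $A$ and of $B$ remain. Fill them with $\delta$ times fixed generic matrices.

The space $\{AMB^\top\}$ does not depend on $\delta\ne0$, and it restricts onto all matrices on each rectangle. As $\delta\to0$, the $k$ chosen updates tend to the indicators. For the indicators, the sum in (8) is the whole space. Surjectivity is an open condition, so it holds for small $\delta\ne0$. This proves the claim.

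By (8), the map $(X_i)\mapsto\sum_iX_i\odot X_i$ from $\mathcal L^m$ is a submersion at $\Delta$. Its image therefore contains a neighborhood of $S_2$. Let $P_{\mathcal L}$ be the orthogonal projector onto $\operatorname{vec}\mathcal L$. For small $\lambda>0$, choose $X_i\in\mathcal L$ with

$$\operatorname{vec}\sum_iX_i\odot X_i=\operatorname{vec}S_2-\lambda\operatorname{diag}P_{\mathcal L}.$$

Then $\sum_i\operatorname{vec}(X_i)\operatorname{vec}(X_i)^\top+\lambda P_{\mathcal L}$ solves (1). Its rank is $R^2$, whereas $\Pi^\star$ has rank at most $m<R^2$. ∎
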